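\documentclass[aps,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Temporal precision and the sample complexity of spike train entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many independent trials are needed to measure the entropy of a spike train? We study this under one assumption: the probability of a spike in any of the $n$ bins, given all the other bins, is at most $p\le 1/2$. Let $m=np$, which bounds the mean spike count. For an error of $\eps m$, with $\eps$ small and fixed and $m\ge 9$, the minimax number of trials is $\exp[\Theta(m+\log n)]$. Temporal precision thus costs only a polynomial factor, whose degree is bounded independently of the window length and the number of cells. For fixed $m\ge 1/\eps$ the optimal degree is of order $1/\eps$. In contrast, every estimator which uses only spike counts and repetitions of whole words needs $\exp[\Omega(m\log(n/m))]$ trials. The main upper bound follows from a structure theorem: every such spike train is close, in transportation distance, to a mixture of $e^{O(m)}$ Bernoulli trains thinned by polynomial rules of bounded degree. The results concern data requirements; the estimators are not computationally efficient.

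\vspace{0.2cm}\noindent PACS numbers: 87.19.La, 89.70.+c, 02.50.-r
\end{abstract}

\maketitle

Neurons signal through the times of their action potentials, and the entropy of those times limits the information they can convey. This entropy is usually measured by cutting the response into short bins and counting how often each binary word occurs \cite{Strong}. When about $m$ spikes fall among $n$ bins there are roughly $(n/m)^m$ plausible words, so each halving of the bin width multiplies their number by about $2^m$. Coincidence counting \cite{Ma} and Bayesian methods \cite{NSB} can stretch the available data, but for an unrestricted distribution on $S$ words, of order $S/\log S$ trials are necessary \cite{minimax}. Methods which avoid this cost draw on further structure, such as continuity in the spike times \cite{Victor}, stationarity and limited memory \cite{Gao}, or pairwise interactions \cite{pairwise}.

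Schultz and Panzeri \cite{SP} made use of a physical restriction: whatever other spikes have occurred, the chance of a spike in a bin is of the order of the bin width. For windows containing few spikes they obtained an expansion of the entropy in rates and pair correlations, which can be sampled far more economically than words. In this Letter we show that a uniform version of this restriction is enough by itself to change the scaling of the sampling problem, for any window and any population. The logarithm of the required number of trials falls from order $m\log(n/m)$ to order $m+\log n$, and no estimator can do better. Neither word counting nor correlations of a fixed order can achieve this.

Let $C$ cells be observed for a time $T$ with precision $\Delta t$. A response is a word $X\in\{0,1\}^n$, where $n=CT/\Delta t$, and its spike count is $|X|$. If $X$ has law $P$, its entropy is
\begin{equation}
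H(P)=-\sum_x P(x)\log P(x),
\end{equation}
with natural logarithms. We assume: (i) Trials are independent draws from $P$. (ii) The probability of a spike in any bin, given the contents of all the other bins, is at most a known number $p=\lambda\Delta t\le1/2$. Equivalently,
\begin{equation}
(1-p)\,P(x+e_i)\le p\,P(x)\qquad\text{whenever }x_i=0,
\label{eq:class}
\end{equation}
where $e_i$ is a single spike in bin $i$. This is assumption (iv) of \cite{SP}, with one constant $\lambda$ for all patterns of spikes and silences. We write $\cP$ for the class of laws satisfying Eq.~(\ref{eq:class}). It allows absolute refractoriness and interactions of every order, and it involves no stationarity, smoothness or decay of correlations. It is convex, so if the response to each stimulus lies in $\cP$ then so does the response pooled over stimuli.

The mean spike count is at most $m=np=\lambda CT$, and we take $m\ge1$ throughout. Let $N^*=N^*(n,p,\eps)$ be the least number of trials from which some estimator, possibly randomised, achieves $|\hat H-H(P)|\le\eps m$ with probability at least $2/3$ for every $P\in\cP$. When $\lambda$ is a fixed multiple of the mean firing rate, this is a fixed error per spike, however fine the bins. We call an estimator \emph{word counting} if it uses only the spike count of each trial and the knowledge of which trials gave identical words. The plug-in estimator, the Ma bound, and the estimators of \cite{Strong,NSB,minimax}, applied to whole words, are of this kind. Below, $c$ and $K$ denote positive absolute constants which may change from line to line.

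\begin{theorem}\label{thm:main}
Under assumptions (i) and (ii):

(a) For $0<\eps\le1/2$,
\begin{equation}
N^*\le (1/\eps)^{Km}\,n^{\kappa(\eps)},\qquad \kappa(\eps)=\exp(\eps^{-K}).
\end{equation}

(b) For $0<\eps\le1/2$ there is a finite $K(m,\eps)$, independent of $n$, such that $N^*\le K(m,\eps)\,n^{4/\eps}$.

(c) For $m\ge9$ and $\eps\le1/1500$,
\begin{equation}
N^*\ge c\,e^{cm}\,(n/m)^{c\min(m,1/\eps)}.
\end{equation}

(d) For $\eps\le1/20$, a word counting estimator needs at least $\frac12(n/m)^{m/12}$ trials.
\end{theorem}

Parts (a) and (c) give $\log N^*=\Theta(m+\log n)$ for $m\ge9$ and fixed small $\eps$. For example, when $m$ is of order $\log n$, polynomially many trials suffice, whereas word counting needs $n^{\Omega(\log n)}$. Parts (b) and (c) show that, for a fixed window with $m\ge1/\eps$, the exponent of $1/\Delta t$ is of order $1/\eps$.

Part (a) rests on a description of the laws in $\cP$. Let $\mu$ be the Bernoulli train, the binned form of a Poisson process, in which each bin independently contains a spike with probability $p$. Write $D(P\|Q)$ for relative entropy and $D(P)=D(P\|\mu)$, so that
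\begin{equation}
H(P)=-\E_P\log\mu(X)-D(P).
\label{eq:split}
\end{equation}
The first term depends only on the mean spike count. Iterating Eq.~(\ref{eq:class}) gives
\begin{equation}
P(x)/\mu(x)\le(1-p)^{-n}\le e^{2np}\qquad(P\in\cP).
\label{eq:density}
\end{equation}
A function of a word is $\beta$-\emph{Lipschitz} if changing one bin changes it by at most $\beta$. The transportation distance $W(P,Q)$ is the least expected number of differing bins over couplings of $P$ and $Q$. By Kantorovich duality it is the maximum of $\E_PG-\E_QG$ over 1-Lipschitz $G$.

A $(q,k)$-\emph{thinning} is the law of a word
\begin{equation}
X_i=Z_i\,\one\{g_i(Z)>0\},\qquad i=1,\dots,n,
\label{eq:thin}
\end{equation}
where the $Z_i$ are independent Bernoulli variables of mean $p'=1-(1-p)^q\le qp$, and the $g_i$ are real polynomials of degree at most $k$. Thus a somewhat faster Bernoulli train proposes spikes, and a rule of order $k$ decides which to keep.

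\begin{theorem}\label{thm:structure}
For $0<\delta\le1/2$ there are integers $q\le\delta^{-K}$ and $k\le\exp(\delta^{-K})$ such that every $P\in\cP$ is within transportation distance $\delta m$ of an equally weighted mixture of $M$ $(q,k)$-thinnings, where $M=M(m,\delta)\le\delta^{-K(m+\log(1/\delta))}$. If $P$ is only assumed to satisfy $D(P)\le Am$, the same holds with $q$, $k$ and $(\log M)/m$ bounded in terms of $A$ and $\delta$.
\end{theorem}

None of these bounds depends on $\Delta t$. The closest earlier results decompose a measure on a product space into nearly product measures, provided that its log density has a gradient of low complexity \cite{meanfield} or that its dual total correlation is small \cite{AustinDTC}. Neither condition need hold here. Austin's decomposition in \cite{AustinPinsker} does apply to extensively correlated measures, with a number of components independent of the alphabet. Its components are characterised by a concentration inequality, whereas estimation calls for components with few parameters. Low-degree approximation under Gibbs measures has been obtained from high-temperature conditions \cite{CGMV}; the class $\cP$ imposes none.

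We begin the proof by showing that a little noise makes the log density Lipschitz. Let $P^\eta$ be the law obtained when each bin is independently replaced, with probability $\eta\in(0,1/2]$, by a fresh Bernoulli($p$) value.

\begin{lemma}\label{lem:noise}
Let $P\in\cP$ and $\ell=\log(2/\eta)$. Then $P^\eta\in\cP$, the function $\log(P^\eta/\mu)$ is $\ell$-Lipschitz, $W(P,P^\eta)\le2\eta m$, and
\begin{equation}
0\le D(P)-D(P^\eta)\le\eta(\ell+1)m.
\end{equation}
\end{lemma}

\begin{proof}
Apply the noise one bin at a time. At bin $i$ it leaves the law of the other bins unchanged, and it moves the conditional spike probability from $\rho\in[0,p]$ to $\rho+\eta(p-\rho)\in[\eta p,p]$. Bounds on the conditional probability at another bin are linear inequalities like Eq.~(\ref{eq:class}), and are preserved by a Markov kernel acting on bin $i$. So all conditional probabilities of $P^\eta$ lie in $[\eta p,p]$, and adding a spike multiplies $P^\eta/\mu$ by a factor in $[\eta/2,1]$. Each bin changes with probability at most $2\eta p$, which bounds $W$.

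Let $d(\rho)$ be the relative entropy of Bernoulli($\rho$) with respect to Bernoulli($p$). By the chain rule, the step at bin $i$ lowers $D$ by the mean of $d(\rho)-d(\rho+\eta(p-\rho))$. Since $d$ is convex and decreasing on $[0,p]$, this lies between $0$ and
\[
d(0)-d(\eta p)=\eta p\log\frac1{\eta(1-p)}-(1-\eta p)\log(1-\eta p)\le\eta p(\ell+1).
\]
Sum over the bins.
\end{proof}

The central step is to show that thinnings can come close to a law which nearly maximises any Lipschitz free energy. We give each bin a circular tape of candidate values and a reading head. The heads diffuse in a potential that keeps the word being read in equilibrium. After a bounded time most heads have left their starting cells, so the word is selected from fresh independent spikes. The potential is constructed so that this selection is stable, and stability forces it to have low degree. Stability of Langevin dynamics with respect to its input has been used before to prove limits on algorithms \cite{GJW}; here it yields an approximation.

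\begin{lemma}\label{lem:core}
Let $V$ be $\beta$-Lipschitz, with $\beta\ge1$. Let $0<r<1/4$ and $0<\delta\le1/2$, and put
\begin{equation}
q=\lceil 8e^{3\beta}/\delta\rceil,\qquad
k=\lceil 4q^2\delta^{-2}\exp(4\beta q^4/r^2)\rceil .
\label{eq:qk}
\end{equation}
For every law $P$ on $\{0,1\}^n$ there are a law $R$ and a mixture $Q$ of $(q,k)$-thinnings such that $W(Q,R)\le2\delta m$ and
\begin{equation}
\E_RV-D(R)\ \ge\ \E_PV-D(P)-4\beta r\,(\E_P|X|+m).
\label{eq:free}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The potential.} The tape of bin $i$ is $z_i=(z_{ij})_{j}\in\{0,1\}^q$. We regard it as a step function on the circle $\mathbb R/q\mathbb Z$, with value $z_{ij}$ on the cell $[j,j+1)$. Heads at positions $\phi=(\phi_i)$ read the word $x(\phi,z)=(z_i(\phi_i))_i$. Under the reference law $\pi$ the positions are uniform, the $z_{ij}$ are Bernoulli($p$), and all are independent.

Let $\Lambda=\beta/r^2$. Let $\xi_1,\dots,\xi_n$ be independent, with a smooth density $\omega$ supported in $[-r,r]$ and satisfying $\int|\omega'|\le2/r$. With $\|\cdot\|$ the Euclidean norm, define a smoothed Moreau envelope by
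\begin{equation}
U_0(\phi,z)=\inf_{\psi\in\mathbb R^n}\big[V(x(\psi,z))+\Lambda\|\psi-\phi\|^2\big],
\qquad U(\phi,z)=\E_\xi\,U_0(\phi+\xi,z).
\end{equation}
It has four properties.

(U1) $U$ is smooth and periodic in $\phi$, and $U-\Lambda\|\phi\|^2$ is concave on $\mathbb R^n$. Indeed $U_0-\Lambda\|\phi\|^2$ is an infimum of affine functions.

(U2) Changing a single pair $(\phi_i,z_i)$ changes $U$ by at most $\beta$. To see this for $U_0$, take any $\psi$ and reset $\psi_i$ to the new $\phi_i$. The penalty does not increase, and $V$ changes by at most $\beta$.

(U3) $U$ depends on $z_i$ only through its values on the arc $[\phi_i-2r,\phi_i+2r]$. For if $|\psi_i-\phi_i|>r$, resetting $\psi_i$ to $\phi_i$ saves more than $\Lambda r^2=\beta$ in the penalty. The infimum may therefore be restricted to $\max_i|\psi_i-\phi_i|\le r$.

(U4) If $b(\phi,z)$ counts the tapes which are not constant on their arcs, then
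\[
V(x(\phi,z))-\beta\,b(\phi,z)\le U(\phi,z)\le\E_\xi V(x(\phi+\xi,z)).
\]
The lower bound follows from the same restriction, and the upper bound from $U_0(\phi,z)\le V(x(\phi,z))$.

\emph{The law $R$.} Let $\nu$ be the probability law proportional to $e^U\pi$, and let $R$ be the law of $x(\phi+\xi,z)$ when $(\phi,z)\sim\nu$. Under $\pi$ this word has law $\mu$, so $D(R)\le D(\nu\|\pi)$. Let $\tilde P$ have density $(P/\mu)(x(\phi,z))$ with respect to $\pi$, so that $D(\tilde P\|\pi)=D(P)$. By (U4) and the Gibbs variational principle,
\[
\E_RV-D(R)\ge\E_\nu U-D(\nu\|\pi)\ge\E_{\tilde P}U-D(P)\ge\E_PV-D(P)-\beta\,\E_{\tilde P}b .
\]
Under $\tilde P$ the positions are uniform, the word read is independent of them and has law $P$, and the unread cells are independent Bernoulli($p$). An arc meets a second cell with probability $4r$, and never meets a third. Hence $\E_{\tilde P}b\le4r(\E_P|X|+m)$, which proves Eq.~(\ref{eq:free}).

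\emph{The dynamics.} Draw $(\phi(0),z)$ from $\nu$, keep $z$ fixed, and run
\begin{equation}
d\phi=\nabla_\phi U(\phi,z)\,dt+\sqrt2\,dB
\end{equation}
until time $\tau=q^4$, where $B$ is an independent standard Brownian motion. For each $z$ this diffusion is reversible for the conditional law $\nu_z$ of the positions, so $(\phi(\tau),z)\sim\nu$. Put
\[
y_i=\E_\xi\, z_i(\phi_i(\tau)+\xi_i)\in[0,1],\qquad Y_i=\one\{y_i>\theta_i\},
\]
with the $\theta_i$ independent and uniform on $[0,1]$. Then $Y$ has law $R$.

Call a cell \emph{old} if it meets the arc of its head at time $0$. By (U3), given $\phi(0)$ and the old values, all other cells are independent Bernoulli($p$). We may therefore generate $z$ by taking fresh independent Bernoulli($p$) tapes $v_i$ and overwriting their old cells. Write $v_i=Z_i\tilde v_i$, where $Z_i$ is Bernoulli($p'$) and $\tilde v_i$ is an independent tape conditioned to be nonzero. Let $u$ collect $\phi(0)$, the old values, $B$ and $\tilde v$. Then $u$, $\theta$ and $Z$ are independent, and for fixed $u$ the vector $y$ is a function of $Z\in\{0,1\}^n$.

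\emph{Stability.} Fix $u$ and flip one $Z_j$. Only tape $j$ can change, so by (U2) the new potential $U'$ satisfies $|U-U'|\le\beta$ everywhere. Let $\phi$ and $\phi'$ be the two trajectories, lifted to $\mathbb R^n$ from the same starting point, and let $\zeta=\phi-\phi'$. By (U1),
\begin{align*}
\nabla U(\phi)\cdot\zeta&\le U(\phi)-U(\phi')+\Lambda\|\zeta\|^2,\\
-\nabla U'(\phi')\cdot\zeta&\le U'(\phi')-U'(\phi)+\Lambda\|\zeta\|^2.
\end{align*}
The Brownian terms cancel in $\zeta$, so adding these gives
\begin{equation}
\frac{d}{dt}\|\zeta\|^2\le4\beta+4\Lambda\|\zeta\|^2,
\qquad\text{and hence}\qquad
\|\zeta(\tau)\|^2\le r^2(e^{4\Lambda\tau}-1).
\end{equation}
For $i\ne j$ we have $|y_i-y_i'|\le(2/r)|\zeta_i(\tau)|$, while $|y_j-y_j'|\le1$. Thus $\|y-y'\|^2\le4e^{4\Lambda\tau}$.

Expand $y$ in the orthonormal basis $\prod_{j\in J}(Z_j-p')/\sqrt{p'(1-p')}$, with vector coefficients $\hat y(J)$, $J\subseteq\{1,\dots,n\}$. Parseval's identity gives
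\[
\sum_J|J|\,\|\hat y(J)\|^2=p'(1-p')\sum_j\E\big\|y|_{Z_j=1}-y|_{Z_j=0}\big\|^2\le4qm\,e^{4\Lambda\tau}.
\]
Let $\tilde y$ be the part of degree at most $k$. By the choice of $k$,
\begin{equation}
\E\|y-\tilde y\|^2\le4qm\,e^{4\Lambda\tau}/k\le\delta^2m/q .
\end{equation}
Define $X_i=Z_i\one\{\tilde y_i(Z)>\theta_i\}$. Given $u$ and $\theta$ this has the form of Eq.~(\ref{eq:thin}), so the law $Q$ of $X$ is a mixture of $(q,k)$-thinnings. Averaging over $\theta$,
\begin{equation}
W(Q,R)\le\sum_i\E\,Z_i|y_i-\tilde y_i|+\sum_i\E\,(1-Z_i)y_i .
\label{eq:two}
\end{equation}
Since $\E|Z|\le qm$, the Cauchy--Schwarz inequality bounds the first sum by $\delta m$.

\emph{Escape from the old cells.} If $Z_i=0$ and $y_i>0$, then head $i$ ends within distance $r$ of an old cell containing a spike. Let $a_{ij}(\phi)$ indicate that $\phi_i$ lies within distance $1/2$ of cell $j$. Then
\begin{equation}
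(1-Z_i)y_i\le\sum_j z_{ij}\,a_{ij}(\phi(0))\,a_{ij}(\phi(\tau)).
\label{eq:return}
\end{equation}
Fix $z$, $i$ and $j$, and work in $L^2(\nu_z)$. Write $a=a_{ij}$, let $a_\tau\ge0$ be its image under the diffusion semigroup at time $\tau$, and let $\E_i$ denote conditional expectation given all the positions except $\phi_i$.

By (U2) the conditional density of $\phi_i$ varies by a factor of at most $e^\beta$. Hence $\E_ia\le\alpha:=2e^\beta/q$, and so $\E a_\tau=\E a\le\alpha$. Comparison with the Poincar\'e inequality for the uniform law on the circle, followed by the spectral theorem, gives
\[
\E(a_\tau-\E_ia_\tau)^2\le e^\beta q^2\,\E\|\nabla a_\tau\|^2
\le e^\beta q^2\Big(\sup_{t\ge0}te^{-2t\tau}\Big)\E a^2\le e^\beta q^2\alpha/\tau .
\]
As $\tau=q^4$, it follows that
\[
\E[a\,a_\tau]=\E[(\E_ia)\,a_\tau]+\E[a\,(a_\tau-\E_ia_\tau)]\le\alpha^2+\alpha e^{\beta/2}/q\le2\alpha^2 .
\]
This holds for every $z$. Also $\E_\nu z_{ij}\le e^\beta p$, again by (U2). By Eq.~(\ref{eq:return}), the second sum in Eq.~(\ref{eq:two}) is at most $nq\cdot e^\beta p\cdot2\alpha^2=8e^{3\beta}m/q\le\delta m$.
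\end{proof}

Duality now turns Lemma~\ref{lem:core} into an approximation of $P$ itself, and random sampling of the components, as in Wyner's covering argument \cite{Wyner}, reduces their number.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $P\in\cP$, let $F=\log(P^\delta/\mu)$, and let $G$ be 1-Lipschitz. Apply Lemma~\ref{lem:core} to $P^\delta$ with $V=F+G$, $\beta=1+\log(2/\delta)$ and $r=\delta/(8\beta)$. Then Eq.~(\ref{eq:qk}) gives $q\le\delta^{-K}$ and $k\le\exp(\delta^{-K})$. We have $\E_{P^\delta}F=D(P^\delta)$ and $\E_RF-D(R)=-D(R\|P^\delta)\le0$. So Eq.~(\ref{eq:free}) gives $\E_RG\ge\E_{P^\delta}G-\delta m$, and therefore
\[
\E_QG\ge\E_PG-5\delta m .
\]
Here $Q$ depends on $G$. However, there are finitely many $(q,k)$-thinnings, and the 1-Lipschitz functions with $G(0)=0$ form a compact convex set. By the minimax theorem a single mixture $Q$ works for all $G$, that is, $W(P,Q)\le5\delta m$.

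Draw $M$ components of $Q$ independently according to their weights, and let $\hat Q$ be their average. Every thinning gives the word $x$ probability at most $(qp)^{|x|}$, so
\[
\E|\hat Q(x)-Q(x)|\le\min\{(qp)^{|x|}/\sqrt M,\ 2Q(x)\}.
\]
Also $W(Q,\hat Q)\le\sum_x|x|\,|\hat Q(x)-Q(x)|$, since $|G(x)-G(0)|\le|x|$. Split this sum at $|x|=\sigma:=4m+2\log(1/\delta)$. Using $\sum_xp^{|x|}\le e^m$, we get
\[
\E\,W(Q,\hat Q)\le\sigma q^\sigma e^m/\sqrt M+4\,\E_Q(|X|-\sigma/2)_+ .
\]
Revealing the bins in turn shows that $\E_Pe^{|X|}\le e^{2m}$, so $\E_P(|X|-\sigma/2)_+\le e^{2m-\sigma/2}=\delta$. The function being averaged is 1-Lipschitz, so its mean under $Q$ is at most $6\delta m$. With $M=\lceil(\sigma q^\sigma e^m/\delta)^2\rceil$, some $\hat Q$ therefore has $W(P,\hat Q)\le30\delta m$. Replace $\delta$ by $\delta/30$.

If we know only that $D(P)\le Am$, then $\E_P|X|\le D(P)+\log\E_\mu e^{|X|}\le(A+2)m$. Apply Lemma~\ref{lem:core} to $P$ with $V=\beta G$, $\beta=1+A/\delta$ and $r=\delta/(4A+12)$. This gives $\E_QG\ge\E_PG-4\delta m$. Use the minimax theorem as before, and sample without a cutoff. Since $\sum_x|x|(qp)^{|x|}\le qme^{qm}$, the choice $M=\lceil(qe^{qm}/\delta)^2\rceil$ gives distance at most $5\delta m$. Replace $\delta$ by $\delta/5$.
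\end{proof}

The entropy can now be estimated by choosing the best of a finite list of models. Transportation distance is converted into relative entropy by the Lipschitz argument of Polyanskiy and Wu \cite{PW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We count thinnings by Chow's argument \cite{Chow}. Let $f=\one\{g>0\}$, where $g$ has degree at most $k$ and, without loss of generality, no zeros on $\{0,1\}^n$. Then $f$ is determined by the integers $\sum_xf(x)\prod_{j\in J}x_j$ with $|J|\le k$. Indeed, a Boolean $f'$ with the same sums has $\sum_x(f-f')g=0$, and every term is nonnegative. There are at most $(n+1)^k$ such integers, each between $0$ and $2^n$. The number of $(q,k)$-thinnings is thus at most $\exp[(n+1)^{k+2}]$.

Set $\eta=(\eps/10)^2$, $\ell=\log(2/\eta)$ and $\delta=\eps/(16\ell)$, so that $\eta(\ell+1)\le\eps/4$. Take $q$, $k$ and $M$ from Theorem~\ref{thm:structure}. For each average of $M$ thinnings, select one law of the form $P^\eta$, $P\in\cP$, within distance $\delta m$ of it, if there is any. The selected laws form a list $\cN$ with $\log|\cN|\le M(n+1)^{k+2}$. Every $P^\eta$ is within distance $2\delta m$ of some $P'\in\cN$. Since $\log(P^\eta/P')$ is $2\ell$-Lipschitz,
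\[
D(P^\eta\|P')+D(P'\|P^\eta)=(\E_{P^\eta}-\E_{P'})\log(P^\eta/P')\le4\ell\delta m=\eps m/4 .
\]
For every $P'\in\cN$ we have $\E_{P^\eta}\log(P'/\mu)=D(P^\eta)-D(P^\eta\|P')$. Together with Lemma~\ref{lem:noise}, this gives
\begin{equation}
D(P)-\eps m/2\ \le\ \max_{P'\in\cN}\E_{P^\eta}\log(P'/\mu)\ \le\ D(P).
\end{equation}
Apply the noise of Lemma~\ref{lem:noise} to the recorded words $X^1,\dots,X^N$ to obtain $\tilde X^1,\dots,\tilde X^N$, and put
\begin{equation}
\hat H=-\frac1N\sum_{t=1}^N\log\mu(X^t)\;-\;\max_{P'\in\cN}\frac1N\sum_{t=1}^N\log\frac{P'(\tilde X^t)}{\mu(\tilde X^t)} .
\label{eq:est}
\end{equation}
Each summand has range at most $\ell n^2$, since $p\ge1/n$. Suppose that $N\ge8\ell^2n^4\eps^{-2}\log(6|\cN|+6)$. By Hoeffding's inequality, with probability at least $2/3$ all $|\cN|+1$ averages are within $\eps m/4$ of their means. Then $|\hat H-H(P)|\le\eps m$ by Eq.~(\ref{eq:split}). Substituting the bounds on $M$ and $k$ proves (a). Factors depending only on $\eps$ are absorbed into $n^{\kappa(\eps)}$, because $n\ge2$.
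\end{proof}

The same estimator measures information. If the response law $P_s$ to each stimulus $s$ lies in $\cP$, the first terms of Eq.~(\ref{eq:split}) cancel between the total and noise entropies, leaving
\begin{equation}
I=\langle D(P_s)\rangle_s-D(\langle P_s\rangle_s),
\end{equation}
where the brackets average over stimuli. Each $D(P_s)$ lies in $[0,2m]$ by Eq.~(\ref{eq:density}). So, with $N$ as in (a), it is enough to draw $O(\eps^{-2})$ stimuli, repeat each $O(N\log(1/\eps))$ times, and record $N$ further trials with freshly drawn stimuli. Taking a median of independent estimates for each repeated stimulus gives $I$ to within $O(\eps m)$, whatever the size of the stimulus ensemble.

When the window is fixed and only the precision varies, a different argument finds the right order of the exponent. It combines the ultraproduct form of hypergraph regularity, due to Elek and Szegedy \cite{ES}, with the counting behind Shearer's inequality \cite{Shearer}. For a probability density $f$ on a product space, write $\Ent f=\E f\log f$, and let $\E_a$ integrate out coordinate $a$.

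\begin{lemma}\label{lem:reg}
For all integers $w,k\ge1$ and all $A,\gamma>0$ there is an integer $J$ with the following property. Let $f\le A$ be a probability density on a product of $w$ finite probability spaces. Then there is an algebra $\mathcal B$, generated by at most $J$ sets each depending on at most $k$ coordinates, such that
\begin{equation}
\Ent f-\Ent\E[f|\mathcal B]\le\gamma+\frac1{k+1}\sum_{a=1}^w(\Ent f-\Ent\E_af).
\label{eq:shearer}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $J$. Take their ultraproduct along a nonprincipal ultrafilter, with its Loeb measure, and let $f$ be the limiting density. We use Keisler's Fubini theorem \cite{Keisler,ES}: a bounded measurable function on this space may be integrated first over any set of coordinates and then over the rest.

For $e\subseteq[w]=\{1,\dots,w\}$, let $\cF_e$ be the $\sigma$-algebra generated by ultraproducts of sets depending only on the coordinates in $e$. For a family $\cA$ of subsets of $[w]$ which is closed under taking subsets, let $\cF_\cA$ be generated by the $\cF_e$ with $e\in\cA$, and put $\Phi(\cA)=\Ent\E[f|\cF_\cA]$. Suppose that two such families $\cA\subseteq\cA'$ both contain the family $\partial e$ of proper subsets of $e$, and neither contains $e$. We claim that
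\begin{equation}
\Phi(\cA\cup\{e\})-\Phi(\cA)\le\Phi(\cA'\cup\{e\})-\Phi(\cA').
\label{eq:super}
\end{equation}

Let $g$ be bounded and $\cF_e$-measurable. Consider a finite intersection of the sets generating $\cF_{\cA'}$. Once the coordinates outside $e$ are fixed, each of these sets depends on a proper subset of $e$. By Fubini's theorem, $g-\E[g|\cF_{\partial e}]$ integrates to zero on the intersection. Hence $\E[g|\cF_{\cA'}]=\E[g|\cF_{\partial e}]$, which is $\cF_\cA$-measurable. So $\cF_{\cA\cup\{e\}}$ and $\cF_{\cA'}$ are conditionally independent given $\cF_\cA$. Let $f_0,f_1,f_2,f_3$ be the conditional expectations of $f$ for $\cA$, $\cA\cup\{e\}$, $\cA'$ and $\cA'\cup\{e\}$. Then $f_1f_2/f_0$, set to zero where $f_0=0$, is a probability density. Nonnegativity of the relative entropy of $f_3$ with respect to it is Eq.~(\ref{eq:super}).

Starting from $\{\emptyset\}$, add the nonempty subsets $e$ in order of increasing size, and let $\Delta_e\ge0$ be the increments of $\Phi$. Now start instead from all the subsets avoiding $a$, and add the others in the same order. By Eq.~(\ref{eq:super}), $\sum_{e\ni a}\Delta_e\le\Ent f-\Ent\E_af$. Summing over $a$ gives
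\[
\Ent f-\Phi(\{e:|e|\le k\})=\sum_{|e|>k}\Delta_e\le\frac1{k+1}\sum_a(\Ent f-\Ent\E_af).
\]
By martingale convergence, finitely many generating sets with $|e|\le k$ attain $\Phi(\{e:|e|\le k\})$ to within $\gamma/2$. For the algebra they generate, every term in Eq.~(\ref{eq:shearer}) is the limit of its finite counterpart, since $t\log t$ is continuous on $[0,A]$. So a fixed number of sets works in counterexamples with arbitrarily large $J$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\gamma=\eps m/10$ and $k=\lfloor4/\eps\rfloor$. Divide the bins into $w$ groups of sizes $n_a\le2n/w$, where $w=w(m,\eps)$ is chosen below. (The finitely many $n<w$ are absorbed into the constant.) Describe each group by one of at most $n+2$ symbols: no spike, the position of its only spike, or ``several spikes''. Let $f$ be the density of the symbols under $P$ relative to their law under $\mu$.

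By Eq.~(\ref{eq:density}), both $f$ and $P/\mu$ are at most $e^{2m}$. They agree unless some group has several spikes, an event of $\mu$-probability at most $2m^2/w$. We can therefore choose $w$ so that $D(P)-\Ent f\le\gamma$ for all $n$ and $P$. Given the other bins, group $a$ again satisfies Eq.~(\ref{eq:class}), so its conditional density is at most $e^{2n_ap}$. The bound survives averaging, and hence $\Ent f-\Ent\E_af\le2n_ap$. Lemma~\ref{lem:reg} now gives an algebra $\mathcal B$ with
\[
\Ent\E[f|\mathcal B]\ge D(P)-2\gamma-2m/(k+1)\ge D(P)-2\gamma-\eps m/2 .
\]

Consider all functions $g$ which are measurable for an algebra of the kind in Lemma~\ref{lem:reg} and whose values are multiples of $\gamma$ in $[\gamma,e^{2m}+\gamma]$. Their number is $\exp[O_{m,\eps}(n^k)]$. Each satisfies
\[
\E_P\log g-\E_\mu g+1\le D(P).
\]
For $g$ obtained by rounding $\E[f|\mathcal B]$ upwards, the left side is at least $D(P)-3\gamma-\eps m/2$. By Hoeffding's inequality, $O_{m,\eps}(n^k)$ trials estimate all the $\E_P\log g$ to within $\gamma$, with probability at least $5/6$. The variance of $\log\mu(X)$ is $O_m(\log^2n)$, so the same is true of the first term of Eq.~(\ref{eq:split}). Maximising over $g$ then estimates $H(P)$ to within $5\gamma+\eps m/2=\eps m$.
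\end{proof}

We turn to the lower bounds, which all perturb one law. Arrange the bins in $n'=\lfloor n/2\rfloor\ge n/3$ pairs, leaving any spare bin silent. Under $P_0$, each pair independently contains one spike with probability $p$, placed on the left or the right with equal chances, and is otherwise empty. With $h$ the binary entropy,
\[
H(P_0)=n'[h(p)+p\log2].
\]
Adding a spike multiplies $P_0$ by at most $p/[2(1-p)]$, so Eq.~(\ref{eq:class}) holds with a factor of $2$ to spare. If a random law in $\cP$ always has entropy below $H(P_0)-2\eps m$, a successful estimator distinguishes it from $P_0$. The distributions of the estimator's input in the two cases must then be at total variation distance at least $1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
\emph{Hidden templates.} A template specifies a side for every pair. Draw $M=\lfloor e^{m/10}\rfloor$ independent uniform templates. On each trial pick one of them at random, and let each bin it specifies fire independently with probability $p$. The resulting law is in $\cP$ by convexity, and its entropy is at most
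\begin{equation}
\log M+n'h(p)\le H(P_0)-m/8 .
\label{eq:gap}
\end{equation}
Given that no template is picked twice, and averaging over the list, the $N$ trials are independent draws from $P_0$. Hence $N^2/(2M)\ge1/3$, and $N^*\ge ce^{m/20}$.

\emph{Hidden timing patterns.} Let $d=\lfloor\min(m/9,\,1/(1500\eps))\rfloor\ge1$. Form as many disjoint blocks of $\lceil2d/p\rceil$ pairs as possible. Their number is between $m/(18d)$ and $m$. The spike count of a block is binomial with mean at least $2d$, so it is at least $d$ with probability at least $1/2$. Match each block pattern having at least $d$ spikes with its mirror image, in which left and right are exchanged. Multiply their two probabilities by $4/3$ and $2/3$, in an order chosen independently at random for each matched pair in each block. The blocks remain independent.

The new law is in $\cP$, since the multipliers differ by a factor of at most $2$. Each block loses entropy at least $\frac12[\log2-h(1/3)]\ge1/40$, so the total loss is at least $m/(720d)>2\eps m$. Averaged over the random orders, a data set has the same probability as under $P_0$ unless two trials show patterns from the same matched pair in some block. Under $P_0$ this has probability at most $N^2mp^d$. Thus $(N^*)^2\ge p^{-d}/(3m)$. The geometric mean of the two lower bounds on $N^*$ gives (c).

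\emph{Word counting.} Let $d=\lfloor m/6\rfloor$. Obtain $P_1$ from $P_0$ by moving every spike after the first $d$, in the order of the pairs, to the left of its pair. A word allowed by $P_1$ has probability $2^{(|x|-d)_+}P_0(x)$, and a forbidden word stays forbidden when a spike is added. So $P_1\in\cP$, and
\[
H(P_0)-H(P_1)=\E(|X|-d)_+\log2\ge m/9>2\eps m .
\]
The move preserves spike counts, and it fixes every word with at most $d$ spikes. It therefore leaves the input of a word counting estimator unchanged, unless two moved words with more than $d$ spikes coincide. Each such word has $P_1$-probability at most $p^{d+1}\le p^{m/6}$. Hence $N^2p^{m/6}/2\ge1/3$, which gives (d).
\end{proof}

The low degree in Theorem~\ref{thm:structure} does not mean that correlations of low order determine the entropy. Take a field of characteristic two with between $n'$ and $n$ elements, and label the pairs by distinct elements. Let each polynomial of degree less than $k$ define a template through one binary coordinate of its values. This gives at most $n^k$ templates, and the sides of any $k$ pairs are uniform and independent. The resulting train has the same joint law as $P_0$ on every set of $k$ bins. Yet if $k\log n\le m/10$, Eq.~(\ref{eq:gap}) shows that its entropy is lower by at least $m/8$. So no series truncated at a fixed order is uniformly accurate on $\cP$. The mixture in Theorem~\ref{thm:structure} accounts for collective structure of this kind, at a cost which is exponential in $m$ but independent of the precision.

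Several limitations remain. The estimator of Eq.~(\ref{eq:est}) searches a very large list, and its constants are far too large for direct experimental use. When $m$ and $n$ grow together, we know only that the best exponent in Theorem~\ref{thm:main}(a) lies between $c/\eps$ and $\exp(\eps^{-K})$. What the results establish is how the two sources of undersampling combine. Under a bounded conditional firing rate, the number of spikes carries an unavoidable exponential cost, while their timing can be resolved at a polynomial cost whose degree is bounded in terms of the accuracy per spike alone.

\end{document}
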